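# Spurious Maxima in Compressed Sensing of Poisson Rates Are Distant or Invisible

Claude

*Autonomous unpublished manuscript*

**Abstract.** In microfluidic compressed sensing, each droplet holds a Poisson number of copies of every analyte and is read by a few linear sensors. The rates are estimated by climbing a likelihood that is not concave. Here, we ask how close to the truth a spurious maximum can lie, and whether diluting the sample removes such maxima. We prove one inequality for every sensing matrix, additive noise law and concentration: a stationary point of the expected log-likelihood at small $\ell_1$ distance $\epsilon$ from the true rates reproduces the measurement distribution to within Hellinger distance $\epsilon^{\Omega(1/\epsilon)}$. A system with one sensor and two analytes attains this rate. At bounded concentration, the worst-case radius free of spurious maxima is therefore of order $\log\log\kappa/\log\kappa$, where $\kappa$ is the condition number of the system. Without noise, a single absolute level of dilution leaves no spurious stationary point anywhere, for every matrix satisfying the usual identifiability conditions. Under Gaussian noise, the dilution that clears the set of dilute candidates depends only on the peak signal-to-noise ratio. No level of dilution works for all noise laws, and concentrated samples can have arbitrarily many spurious maxima even for the matrix $[1,2,3]$.

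## I. Introduction

Microfluidic devices divide a sample into many small partitions, each of which can be read by only a few sensors. Kota, LeJeune, Drezek and Baraniuk [1] modeled this setting as a multiple measurement vector problem with Poisson signals (MMVP). Partition $d\in\{1,\dots,D\}$ belongs to one of $G$ known sensor groups $g$ and yields

$$\mathbf y_d=\mathbf\Phi^{(g)}\mathbf x_d+\mathbf b_d,\qquad \mathbf x_d\overset{\rm i.i.d.}{\sim}\mathrm{Poisson}(\boldsymbol\lambda^*),$$

where $\mathbf\Phi^{(g)}\in\mathbb R^{M\times N}$ and $\mathbf b_d$ is noise. They proved that $\boldsymbol\lambda^*$ can be identified even when $M=1$. Their Sparse Poisson Recovery (SPoRe) algorithm estimates it by stochastic gradient ascent on the likelihood.

Identifiability locates the global maximum, but a gradient method can stop at any stationary point. Kota et al. left open whether spurious maxima exist. Their simulations deteriorate as the *load* $\Lambda=\sum_n\lambda_n^*$ grows, and they recommend lowering it.

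This advice points to an unusual feature of MMVP: the experimenter can change the optimization landscape by diluting the sample. For a fixed system, one expects enough dilution to help, since the model approaches a mixture that is linear in its weights. However, few-sensor systems can be extremely ill-conditioned, and a perturbation argument then demands extreme dilution. We therefore ask: *is there a dilution that removes spurious maxima whatever the sensors are, and how close to the truth can such maxima be?*

### A. Contributions and Findings

We call a spurious stationary point of the expected log-likelihood a *trap*. Our contributions are

**1:** an inequality, free of all system parameters, showing that a trap at distance $\epsilon$ from $\boldsymbol\lambda^*$ fits the measurements to within $\epsilon^{\Omega(1/\epsilon)}$ (Section III-A);

**2:** trap-free radii and dilution thresholds, including an absolute threshold for noiseless measurements (Sections III-B and III-C); and

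**3:** constructions showing that traps exist and that the inequality and the general radius are optimal up to constants, which for the inequality sit in the exponent (Section IV).

We find that conditioning matters exponentially less than perturbation suggests, although it cannot be eliminated for general noise.

### B. Previous Work

Noiseless MMVP with a binary matrix is Vardi's network tomography problem [2]. Vardi proved identifiability for distinct nonzero columns, and Hazelton [4] extended this beyond Poisson counts. The closest landscape result that we know is due to Vanderbei and Iannone [3]. For one observation of an origin–destination table, they found many fixed points of expectation–maximization (EM), including a saddle point of the likelihood. Our traps persist with infinitely many observations. Cumulant matching [2], [5] and decompounding [6] avoid the nonconcave objective. We borrow the convolution calculus of [6].

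For Gaussian mixtures, the expected likelihood is benign with two balanced components [7] and can have bad local maxima with three [8]. General guarantees for EM [9] require regularity conditions on a neighborhood of the truth, whose size must be established for each model. To our knowledge, no neighborhood uniform over sensing matrices was available for MMVP or for Vardi's model.

Our proof constructs a weight by Rubio de Francia's iteration from harmonic analysis [10]. The Gaussian case also uses Nelson's hypercontractivity [11].

## II. The Expected Likelihood and Its Traps

### A. Notation

The noise is independent of $\mathbf x$ and has a density or mass function $\mu$. This includes the noiseless case and additive white Gaussian noise (AWGN) of variance $\sigma^2$. Integrals are sums when $\mu$ is discrete. Group $g$ receives a fraction $\pi_g>0$ of the partitions. Its matrix has columns $\boldsymbol\phi^{(g)}_n$, and its measurements have density $p^{(g)}_{\boldsymbol\lambda}$. We do not assume that $\boldsymbol\lambda^*$ is sparse.

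Throughout, $\Lambda=\|\boldsymbol\lambda^*\|_1$ and $\epsilon=\|\boldsymbol\lambda-\boldsymbol\lambda^*\|_1$. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants, and $t_\pm=\max\{\pm t,0\}$. The normalized expected log-likelihood and the squared Hellinger distance are

$$\ell(\boldsymbol\lambda)=-\sum_g\pi_g\,\mathrm{KL}\big(p^{(g)}_{\boldsymbol\lambda^*}\,\big\|\,p^{(g)}_{\boldsymbol\lambda}\big),\qquad H^2(\boldsymbol\lambda)=\sum_g\pi_g\int\Big(\sqrt{p^{(g)}_{\boldsymbol\lambda^*}}-\sqrt{p^{(g)}_{\boldsymbol\lambda}}\Big)^2.$$

The function $\ell$ is upper semicontinuous, and $\ell\le\ell(\boldsymbol\lambda^*)=0$.

### B. Traps

The expectation of the gradient that SPoRe approximates is

$$\partial_n\ell(\boldsymbol\lambda)=\sum_g\pi_g\int p^{(g)}_{\boldsymbol\lambda^*}(\mathbf y)\,\frac{p^{(g)}_{\boldsymbol\lambda}(\mathbf y-\boldsymbol\phi^{(g)}_n)}{p^{(g)}_{\boldsymbol\lambda}(\mathbf y)}\,d\mathbf y-1.\tag{1}$$

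We use (1) as the definition of $\nabla\ell$ wherever $\ell>-\infty$. An entry can be $+\infty$ only if $\lambda_n=0$ (Lemma A.1), and we set $0\cdot\infty=0$.

**Definition II.1 (Stationary Points and Traps).** Let $\mathcal C\subseteq\mathbb R_+^N$ be a convex set containing $\boldsymbol\lambda^*$. A point $\boldsymbol\lambda\in\mathcal C$ with $\ell(\boldsymbol\lambda)>-\infty$ is *stationary in $\mathcal C$* if $\langle\nabla\ell(\boldsymbol\lambda),\boldsymbol\lambda'-\boldsymbol\lambda\rangle\le0$ for all $\boldsymbol\lambda'\in\mathcal C$. It is a *trap* if also $\ell(\boldsymbol\lambda)<0$.

Every local maximum with $\ell>-\infty$ is stationary (Lemma A.1). We study the slope toward the truth,

$$S(\boldsymbol\lambda)=\langle\nabla\ell(\boldsymbol\lambda),\boldsymbol\lambda^*-\boldsymbol\lambda\rangle .$$

Every trap has $S\le0$, whatever $\mathcal C$ is. Where $S>0$, the gradient makes an acute angle with the direction to $\boldsymbol\lambda^*$.

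## III. Theory and Analysis

We first state the general inequality, then derive trap-free radii, and finally turn to dilution. Proofs are deferred to the Appendix.

### A. Nearby Traps Are Invisible

**Theorem III.1 (Universal Slope Bound).** *For any sensing matrices, any noise law and any $\boldsymbol\lambda^*$, if $\ell(\boldsymbol\lambda)>-\infty$ and $0<\epsilon\le1/150$, then*

$$S(\boldsymbol\lambda)\ \ge\ \tfrac18H^2(\boldsymbol\lambda)-5\,\epsilon^{1/(160\epsilon)} .$$

*In particular, a trap at such a distance has $H^2\le40\,\epsilon^{1/(160\epsilon)}$.*

The bound involves none of $M$, $N$, $G$ or $\Lambda$. Distinguishing $\boldsymbol\lambda$ from $\boldsymbol\lambda^*$ requires on the order of $1/H^2$ partitions, so a nearby trap is statistically invisible. At $\epsilon=10^{-3}$, the bound on $H^2$ is already below $10^{-17}$.

The proof exploits the fact that the nonlinear part of $p_{\boldsymbol\lambda^*}-p_{\boldsymbol\lambda}$ is its linear part convolved with a signed measure of total variation $O(\epsilon)$. Any cancellation that shrinks the linear part therefore shrinks the nonlinear part too. The likelihood weights measurements by $1/p_{\boldsymbol\lambda}$, which can upset this comparison. We show that it can do so only through measurements attributed to about $1/\epsilon$ analyte copies drawn from a total rate of $\epsilon$. Such events have probability $\epsilon^{\Theta(1/\epsilon)}$.

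### B. The Trap-Free Radius

Define the *condition number* $\kappa\in[1/2,\infty]$ as the least constant such that

$$\|\mathbf t\|_1\le\kappa\sum_g\pi_g\Big\|\sum_nt_n\big(\mu(\cdot-\boldsymbol\phi^{(g)}_n)-\mu\big)\Big\|_1\qquad\text{for all }\mathbf t\in\mathbb R^N.$$

It measures how well partitions with a single analyte determine the rates. Without noise, $\kappa\le1$ whenever each matrix has distinct nonzero columns.

**Corollary III.2 (Trap-Free Radius).** *Let $L=\Lambda+\log\kappa+3<\infty$. If $\ell(\boldsymbol\lambda)>-\infty$ and $0<\epsilon\le c\,(\log L)/L$, then $S(\boldsymbol\lambda)>0$.*

For comparison, the linear part of $p_{\boldsymbol\lambda^*}-p_{\boldsymbol\lambda}$ is guaranteed only to have size about $e^{-2\Lambda}\epsilon/\kappa$. Requiring it to dominate an arbitrary $O(\epsilon^2)$ remainder gives a radius exponentially small in $L$.

Under AWGN, $\kappa$ diverges as columns approach one another, as they must when many analytes share one bounded sensor. The next result removes $\kappa$ altogether. Let $R=\max_{n,g}\|\boldsymbol\phi_n^{(g)}\|_2/\sigma$, so that $R^2$ is the peak signal-to-noise ratio.

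**Theorem III.3 (Trap-Free Radius under AWGN).** *Under AWGN with $\sigma>0$, let $L=\Lambda+R^2+3$. If $\ell(\boldsymbol\lambda)<0$ and $\epsilon\le c\,(\log L)/L$, then $S(\boldsymbol\lambda)>0$.*

### C. Dilution

If both the sample and the candidate have small load, then $\epsilon$ is small and the preceding results apply. Without noise, we can also rule out candidates of large load. The hypotheses on the matrices are the identifiability conditions of [1].

**Theorem III.4 (Universal Dilution without Noise).** *Suppose that there is no noise, and that each $\mathbf\Phi^{(g)}$ has distinct columns and no nonzero null vector in $\mathbb R_+^N$. If $\Lambda\le10^{-3}$, then $\boldsymbol\lambda^*$ is the only stationary point in all of $\mathbb R_+^N$.*

This covers every identifiable routing matrix in Vardi's model, regardless of network size.

The null space condition cannot be dropped. Take $\mathbf\Phi=[1,-m]$ and $\boldsymbol\lambda^*=\mathbf0$, so that $e^{\ell}=P(x_1=mx_2)$. This probability is $\Omega(m^{-1/2})$ at $\boldsymbol\lambda=(m,1)$, is $e^{-\Omega(m)}$ on the line $\lambda_1=m/2$, and vanishes at infinity. For large integers $m$, a spurious maximum therefore lies beyond that line.

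Under AWGN, dilution makes any local optimizer over the dilute candidates consistent.

**Corollary III.5 (Dilution under AWGN).** *Consider an identifiable AWGN model, and let $\mathcal C=\{\boldsymbol\lambda\ge\mathbf 0:\|\boldsymbol\lambda\|_1\le\bar\Lambda\}$ with*

$$\Lambda\le\bar\Lambda\le c\,\frac{\log(R^2+3)}{R^2+3}.$$

*Then $\boldsymbol\lambda^*$ is the only stationary point in $\mathcal C$. Moreover, almost surely, every sequence of stationary points in $\mathcal C$ of the empirical log-likelihood converges to $\boldsymbol\lambda^*$ as $D\to\infty$.*

## IV. Constructions

### A. Traps at High Load

Spurious maxima already occur for the matrix that illustrates SPoRe in [1], with a 1-sparse sample.

**Proposition IV.1 (Many Traps).** *Let $\mathbf\Phi=[1,2,3]$ and $\boldsymbol\lambda^*=(0,0,\Lambda)$, with AWGN of any variance $\sigma^2\ge0$. For every $m$ and all sufficiently large $\Lambda$, the function $\ell$ has at least $m$ spurious local maxima in $\mathbb R_+^3$.*

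The abundant third analyte hides everything about the other two except the measurement modulo 3. Increasing $\lambda_1$ rotates the distribution of this residue, and each full turn creates a trap.

### B. Traps at Every Dilution

**Theorem IV.2 (Sharpness).** *Let $\mathbf\Phi=[1,\sqrt2]$ and $\boldsymbol\lambda^*=(\Lambda,0)$. For every sufficiently small $\Lambda>0$, there is a discrete noise law for which $\ell$ has a spurious local maximum $\boldsymbol\lambda$ in the interior of $\mathbb R^2_+$ with*

$$\|\boldsymbol\lambda\|_1\le2\Lambda,\qquad \Lambda\le\epsilon\le2\Lambda,\qquad H^2(\boldsymbol\lambda)\ge\epsilon^{C/\epsilon},\qquad \kappa\le\epsilon^{-C/\epsilon}.$$

Thus the exponent in Theorem III.1 has the right order, and no dilution works for all noise laws. The bound on $\kappa$ gives $L=O(\epsilon^{-1}\log\epsilon^{-1})$ in Corollary III.2. This trap therefore lies at distance $O((\log L)/L)$, so that radius is optimal up to a constant factor. For bounded $\Lambda$ and large $\kappa$, it has order $\log\log\kappa/\log\kappa$.

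In the construction, the noise almost erases the distinction between the two analytes, except when it mimics about $1/\Lambda$ additional copies. On that rare event, the dilute sample behaves like a concentrated one.

## V. Discussion

Dilution has a provable effect on the MMVP landscape. Without noise, one concentration serves every admissible matrix. With noise, the concentration needed among dilute candidates falls only like $\log\log\kappa/\log\kappa$, and no better general bound is possible. Even when a nearby trap survives, it fits the data almost perfectly.

These results have three limitations. First, the constants are conservative, and $10^{-3}$ is far below the loads simulated in [1]. Second, our sharpness example uses specially designed noise. We do not know whether the dependence on $R$ in Theorem III.3 is necessary, although Theorem III.1 holds at every $R$. Third, we analyze the exact gradient. The bias of SPoRe's Monte Carlo approximation is a separate source of error.

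## Appendix

### A. Proof of Theorem III.1

Powers and exponentials of measures are taken under convolution, $\delta_{\mathbf a}$ is a point mass, and $\|\psi\|_w^2=\int\psi^2/w$. Unless stated otherwise, we work in one group and write $p=p_{\boldsymbol\lambda}$ and $q=p_{\boldsymbol\lambda^*}$. Theorem III.1 follows by averaging over groups.

**Lemma A.1.** *Let $\ell(\boldsymbol\lambda)>-\infty$. Then $\partial_n\ell(\boldsymbol\lambda)<\infty$ whenever $\lambda_n>0$. For $\boldsymbol\lambda'\in\mathbb R^N_+$ and $\boldsymbol\lambda_t=(1-t)\boldsymbol\lambda+t\boldsymbol\lambda'$,*

$$\liminf_{t\downarrow0}\ t^{-1}\big(\ell(\boldsymbol\lambda_t)-\ell(\boldsymbol\lambda)\big)\ge\langle\nabla\ell(\boldsymbol\lambda),\boldsymbol\lambda'-\boldsymbol\lambda\rangle.$$

*Proof.* Let $\bar x=\mathbb E_{\boldsymbol\lambda}[\|\mathbf x\|_1\mid\mathbf y]=\sum_n\lambda_np(\cdot-\boldsymbol\phi_n)/p$. The entropy inequality gives $\int q\bar x\le\mathrm{KL}(q\|p)+\log\int pe^{\bar x}<\infty$, which proves the first claim.

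Next, $P(\mathbf x|\boldsymbol\lambda_t)\ge e^{-t\|\boldsymbol\lambda'\|_1}(1-t)^{\|\mathbf x\|_1}P(\mathbf x|\boldsymbol\lambda)$. Jensen's inequality gives $t^{-1}\log(p_{\boldsymbol\lambda_t}/p)\ge-\|\boldsymbol\lambda'\|_1-2\bar x$ for $t\le1/2$. Since $\partial p/\partial\lambda_n=p(\cdot-\boldsymbol\phi_n)-p$, Fatou's lemma proves the second claim. ∎

We now absorb the rates shared by $\boldsymbol\lambda$ and $\boldsymbol\lambda^*$ into the noise. Let $\mu_0=p_{\min(\boldsymbol\lambda,\boldsymbol\lambda^*)}$, with the minimum taken entrywise, and define

$$\nu=\sum_n(\lambda_n-\lambda_n^*)_+\delta_{\boldsymbol\phi_n}+\|(\boldsymbol\lambda^*-\boldsymbol\lambda)_+\|_1\delta_{\mathbf0}.$$

Define $\nu_*$ by exchanging $\boldsymbol\lambda$ and $\boldsymbol\lambda^*$. Both measures have mass $\epsilon$. With $\Delta=\nu_*-\nu=\sum_n(\lambda_n^*-\lambda_n)(\delta_{\boldsymbol\phi_n}-\delta_{\mathbf0})$, we have

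$$p=e^{-\epsilon}e^{\nu}*\mu_0,\qquad q=e^{-\epsilon}e^{\nu_*}*\mu_0=e^\Delta*p.$$

Finite likelihood gives $q\ll p$. Hence $\nu_**\mu_0\ll p$, and so $\nu_**p\ll e^\nu*p\ll p$. Thus convolution with $\nu$ or $\nu_*$ never leaves $\{p>0\}$, and we work on that set. Put

$$a=\frac{\nu*p}{p},\quad r=\frac{\nu_**p}{p},\quad s=r-a,\quad f=\Delta*p=sp,\quad h=q-p,\quad \zeta=h-f.$$

Under $p$, the function $a$ is the posterior mean of the $\mathrm{Poisson}(\epsilon)$ number of jumps drawn from $\nu$. As in Lemma A.1, $\int qa<\infty$. Since $\int f=0$, equation (1) gives $S=\int qs=\int hs$.

Write $S=S_+-S_-$ with $S_\pm=\int(hs)_\pm$. Here $S_-\le\int qa+\|f\|_1<\infty$, so we may assume $S_+<\infty$.

Let $Y_0\sim\mu_0$, and let $Y_1,Y_2,\dots$ be the random walk from $Y_0$ with step law $\nu_*/\epsilon$. For an independent $J\sim\mathrm{Poisson}(\epsilon)$, we have $Y_J\sim q$.

**Lemma A.2.** *For every function $\psi\ge0$ and every $j\ge0$,*

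$$\mathbb E\Big[\psi(Y_j)\prod_{i=1}^j\frac{\epsilon}{r(Y_i)}\Big]\le e^\epsilon\int\psi p,\qquad \mathbb E\sum_{i=1}^J\psi(Y_i)\le e^\epsilon\int\psi q.$$

*Proof.* For $i\ge1$, the law of $Y_i$ is absolutely continuous with respect to $\nu_**p$, so $r(Y_i)>0$ almost surely. The first expectation is $\int\psi\,T^j\mu_0$, where $T\varphi=\mathbf 1_{r>0}(\nu_**\varphi)/r$. The map $T$ is linear and monotone, $Tp\le p$, and $\mu_0\le e^\epsilon p$. This proves the first bound. The second follows from $P(J\ge i)\le\epsilon^i/i!=e^\epsilon P(J=i)$. ∎

The next lemma controls the tail of $a$ under the true distribution $q$.

**Lemma A.3.** *Let $\epsilon\le1/150$ and $K\ge1$. Set $\gamma=\max\{1,\log(2K)/\log(1/\epsilon)\}$ and $\tau_K=4\gamma\,\epsilon^{K/(4\gamma)}$. Then $\int p\,(a-K)_+\le\epsilon^K$, and*

$$Q:=\int q\,(a-K)_+\le\tau_K+2\epsilon\int_{s>K}qs.$$

*Proof.* Let $\theta=\log(1/\epsilon)>5$ and $W=a(Y_J)-\theta^{-1}\sum_{i=1}^J\log(r(Y_i)/\epsilon)$. By Lemma A.2 and Jensen's inequality,

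$$\mathbb Ee^{\theta W}\le e^\epsilon\int pe^{\theta a}\le e^\epsilon\,\mathbb Ee^{\theta J}=e.$$

Since $t_+\le e^{\theta t-1}$, both $\mathbb E(W-t)_+$ and $\mathbb E(J-t)_+$ are at most $\epsilon^t$. The first claim follows by Jensen's inequality.

Because $\epsilon^{-\gamma}=\max\{1/\epsilon,2K\}$,

$$\log(r/\epsilon)=(\gamma+1)\theta+\log(\epsilon^\gamma r)\le2\gamma\theta+\epsilon(r-2K)_+.$$

Consequently,

$$(a(Y_J)-K)_+\le(W-\tfrac K2)_++(2\gamma J-\tfrac K2)_++\frac\epsilon\theta\sum_{i=1}^J(r(Y_i)-2K)_+.$$

Take expectations, apply the second bound of Lemma A.2, and use $(r-2K)_+\le(s-K)_++(a-K)_+$. This gives $Q\le\frac34\tau_K+\epsilon\big(Q+\int_{s>K}qs\big)$. Since $Q<\infty$, rearranging completes the proof. ∎

**Lemma A.4.** *In the setting of Lemma A.3, let $v\ge0$ be integrable and $w=p+v$. Suppose that $F=\|f\|_w$ and $Z=\|\zeta\|_w$ are finite, and put $V=\|v\|_1^{1/2}$. Then*

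$$I:=\int_{s>K}f\le F^2/K+FV,\tag{2}$$

$$S\ge(1-4\epsilon)F^2-2ZF-KZV-2\epsilon FV-\tau_K.\tag{3}$$

*Proof.* Cauchy–Schwarz gives $I^2\le F^2\int_{s>K}w\le F^2(I/K+V^2)$, which implies (2). Also,

$$S_+=\int(hf)_+/p\ge\int hf/w\ge F^2-ZF.$$

For the negative part, we claim that $(hs)_-\le K|\zeta|+q(a-K)_+$. If $h<0<s$, then $|h|s\le ps=f\le|\zeta|$. If $s<0<h$, then $|s|\le a$ and $h\le\min\{|\zeta|,q\}$. The claim follows in both cases. We also have $(hf)_-\le|\zeta f|$. Hence

$$S_-=\int\frac{(hf)_-}{w}+\int(hs)_-\frac vw\le ZF+KZV+Q.$$

Finally, $\int_{s>K}qs\le S_++I$, so Lemma A.3 and (2) give $Q\le\tau_K+2\epsilon(S_++F^2+FV)$. Combining the bounds on $S_+$, $S_-$ and $Q$ yields (3). ∎

*Proof of Theorem III.1.* Take $K=1/(40\epsilon)\ge3.75$, for which $\gamma=1$. Let $B=\nu+\nu_*$, which has mass $2\epsilon$. Following the iteration of [10], set

$$\eta=(B*p-3Kp)_+,\qquad v=\sum_{j\ge0}(3K)^{-j-1}B^j*\eta.$$

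Then $B*v=3Kv-\eta$, so $w=p+v$ satisfies $B*w\le3Kw$. In particular, $|f|\le3Kw$ and $F<\infty$.

For any $\psi$, Cauchy–Schwarz gives $(\Delta*\psi)^2\le(B*w)\,\big(B*(\psi^2/w)\big)$. Dividing by $w$ and integrating,

$$\|\Delta*\psi\|_w\le\sqrt{6K\epsilon}\,\|\psi\|_w\le0.4\,\|\psi\|_w.$$

Since $\zeta=\sum_{j\ge1}\Delta^j*f/(j+1)!$, it follows that $Z\le F/4$.

It remains to bound $V$. As $B*p=(2a+s)p$, Lemma A.3 gives $\|\eta\|_1\le2\epsilon^K+I$. Moreover, $V^2=\|\eta\|_1/(3K-2\epsilon)\le\|\eta\|_1/(2K)$. By (2),

$$2K^2V^2\le2K\epsilon^K+F^2+KFV.$$

Using $KFV\le(F^2+K^2V^2)/2$, we obtain

$$K^2V^2\le F^2+2K\epsilon^K,\qquad KFV\le F^2+K\epsilon^K.$$

Substitution in (3) gives

$$S\ge(\tfrac14-6\epsilon)F^2-\tfrac12K\epsilon^K-4\epsilon^{K/4}\ge0.21F^2-\tfrac12K\epsilon^K-4\epsilon^{K/4}.$$

Finally, $|h|\le p+q$ implies $h^2/(p+q)\le h^2/(p+q+v)+v$. Thus

$$H^2\le\int\frac{h^2}{p+q}\le(F+Z)^2+V^2\le1.64F^2+\epsilon^K.$$

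Since $1.64/8<0.21$ and $K\epsilon^K\le\epsilon^{K/4}$, we conclude that $S\ge H^2/8-5\epsilon^{K/4}$. ∎

### B. Proof of Corollary III.2

Let $X=\|\Delta*\mu\|_1$, with $\mu$ the original noise. For any rate vector $\boldsymbol\lambda'$, we have $\mu=e^{-A}*p_{\boldsymbol\lambda'}$, where $A=\sum_n\lambda'_n(\delta_{\boldsymbol\phi_n}-\delta_{\mathbf0})$ has total variation at most $2\|\boldsymbol\lambda'\|_1$. Hence

$$\|\Delta*p_{\boldsymbol\lambda'}\|_1\ge e^{-2\|\boldsymbol\lambda'\|_1}X.\tag{4}$$

Expanding $h=q-e^{-\Delta}*q$ gives $2H\ge\|h\|_1\ge(1-2\epsilon)\|\Delta*q\|_1$. Thus $H^2\ge e^{-4\Lambda}X^2/5$ for $\epsilon\le1/150$, and each group satisfies

$$S\ge e^{-4\Lambda}X^2/40-5\epsilon^{1/(160\epsilon)}.\tag{5}$$

The average of $X^2$ over groups is at least $\epsilon^2/\kappa^2$. Therefore $S(\boldsymbol\lambda)>0$ if $\epsilon\le1/150$ and

$$\Big(\frac1{160\epsilon}-2\Big)\log\frac1\epsilon>4\Lambda+\log(200\kappa^2).\tag{6}$$

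The right side is at most $4L$. If $\epsilon\le c(\log L)/L$ with $c\le1$, then $\epsilon\le cL^{-1/2}$, and so

$$\epsilon^{-1}\log(1/\epsilon)\ge L/(2c).\tag{7}$$

This implies (6) when $c$ is small. ∎

### C. Proof of Theorem III.3

Rescale so that $\sigma=1$, and let $\varphi$ be the density of $\mathcal N(\mathbf0,\mathbf I/3)$. We may assume $\epsilon\le1/150$. A group with $X=0$ has $p=q$ and contributes zero to $S$. Since $\ell(\boldsymbol\lambda)<0$, it suffices to prove $S>0$ in each group with $X>0$.

**Lemma A.5.** *The quantity $U=\|\Delta*\varphi\|_\varphi$ satisfies $U\le e^{3^9R^2}X^{3/4}$.*

*Proof.* Let $\mathbf m_j=\int\mathbf a^{\otimes j}\Delta(d\mathbf a)$ and

$$\mathcal M(t)=\iint e^{t\langle\mathbf a,\mathbf a'\rangle}\Delta(d\mathbf a)\Delta(d\mathbf a')=\sum_j\frac{t^j\|\mathbf m_j\|^2}{j!}\le e^{tR^2}\qquad(t>0).$$

Gaussian integration gives $U^2=\mathcal M(3)$. Let $\psi=(\Delta*\mu)/\mu$. Its Hermite component $\psi_j$ of degree $j$ has squared $L^2(\mu)$ norm $\|\mathbf m_j\|^2/j!$, and $\|\psi\|_{L^1(\mu)}=X$.

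Nelson's theorem [11] states, in every dimension, that $\|\psi\|_{L^4(\mu)}^2\le\sum_j3^j\|\psi_j\|^2_{L^2(\mu)}$. Combined with Hölder's inequality $\|\psi\|_{L^2}^3\le\|\psi\|_{L^1}\|\psi\|_{L^4}^2$, it gives $\mathcal M(1)^3\le X^2\mathcal M(3)^2$.

The sequence $t_i=\log\mathcal M(3^i)$ is convex because $\mathcal M$ has nonnegative coefficients. Hence

$$t_1\le2\log X+3(t_1-t_0)\le2\log X+\tfrac13(t_{10}-t_1).$$

Since $t_{10}\le3^{10}R^2$ and $t_1=2\log U$, the lemma follows. ∎

*Proof of Theorem III.3.* First suppose that $X<e^{-C_0L}$, with $C_0$ large, so that $U\le1$. The density $p$ is $\varphi*\varphi*\varphi$ convolved with a probability measure. Cauchy–Schwarz gives $\|\psi*\psi'\|_{w*w'}\le\|\psi\|_w\|\psi'\|_{w'}$, and also $\|\Delta*\varphi\|_1\le U$. Therefore

$$\|f\|_p\le U,\qquad\|\Delta^2*p\|_p\le U^2,\qquad\|\Delta^3*p\|_1\le U^3.$$

Apply Lemma A.4 with $v=\big|\sum_{j\ge3}\Delta^j*p/j!\big|$ and $K=X^{-1/8}$. Then $F\le U$, $V\le U^{3/2}$, and $Z\le U^2+V\le2U^{3/2}$. By Cauchy–Schwarz and (4),

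$$F\ge\|f\|_1/\sqrt2\ge e^{-2L}X.$$

Lemma A.5 now shows that each of $Z/F$, $V/F$ and $KZV/F^2$ is at most $e^{C_1L}X^{1/8}$, with $C_1$ independent of $C_0$. For large $K$, we have $\gamma\le\log(2K)$, and so $\tau_K\le K^{-24}=X^3\le e^{4L}XF^2$. For a sufficiently large absolute $C_0$, inequality (3) gives $S\ge F^2/2>0$.

Fix this $C_0$. If $X\ge e^{-C_0L}$, then (5) and (7) give $S>0$ for a sufficiently small absolute $c$. ∎

### D. Proof of Theorem III.4

Let $\boldsymbol\lambda$ be stationary in $\mathbb R_+^N$, and put $u=\|\boldsymbol\lambda\|_1$. We first bound $u$. For this proof, redefine $\nu=\sum_n\lambda_n\delta_{\boldsymbol\phi_n}$, $\nu_*=\sum_n\lambda_n^*\delta_{\boldsymbol\phi_n}$ and $\mu_0=\delta_{\mathbf0}$, and form $a$ and $r$ as before. Stationarity means $\partial_n\ell\le0$, with equality when $\lambda_n>0$. Hence, after averaging over groups,

$$\int qa=u,\qquad\int qr\le\Lambda.\tag{8}$$

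The null space condition gives $a(\mathbf0)=0$. If $\Lambda=0$, then (8) gives $u=0$, as required.

Otherwise, let the walk have step law $\nu_*/\Lambda$, let $J\sim\mathrm{Poisson}(\Lambda)$, and put $\theta=\log(1/\Lambda)$. Now $\mu_0\le e^up$, so the proof of Lemma A.2 gives

$$\mathbb E\Big[e^{\theta a(Y_j)}\prod_{i=1}^j\frac\Lambda{r(Y_i)}\Big]\le e^u\int pe^{\theta a}\le\exp(ue^\theta)=e^{u/\Lambda}.$$

Using $\log(r/\Lambda)\le\theta-1+r$ and Jensen's inequality, we obtain

$$\theta\,\mathbb Ea(Y_j)\le u/\Lambda+j(\theta-1)+\mathbb E\sum_{i=1}^jr(Y_i).$$

Multiply by $P(J=j)$ and sum over $j\ge1$. Since $a(Y_0)=0$ and $P(J\ge1)\le\Lambda$, the second bound of Lemma A.2, with $\Lambda$ in place of $\epsilon$, gives

$$\theta\int qa\le u+\Lambda(\theta-1)+e^\Lambda\int qr.$$

Averaging over groups and applying (8),

$$u\le\Lambda\Big(1+\frac{e^\Lambda}{\theta-1}\Big)\le1.17\Lambda.$$

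Thus $\epsilon\le2.17\Lambda<1/460$. If $\epsilon>0$, the left side of (6) exceeds $0.875\log460>5.36$. Since $\kappa\le1$, the right side is below $5.31$. Hence $S>0$, contradicting stationarity. ∎

### E. Proof of Corollary III.5

Every point of $\mathcal C$ has $\epsilon\le2\bar\Lambda$, so the first claim follows from Theorem III.3.

For the second, let $\sigma=1$ and $\bar\Lambda\le1$. We use a standard bound on the score of a Gaussian mixture (cf. [12]). Since $\nabla_{\mathbf y}\log p=-\mathbb E[\mathbf b\mid\mathbf y]$ and $p\ge\mu/e$, Jensen's inequality gives

$$e^{\|\nabla_{\mathbf y}\log p\|^2/2}\le\mathbb E\big[e^{\|\mathbf b\|^2/2}\mid\mathbf y\big]=\frac{(2\pi)^{-M/2}}{p(\mathbf y)}\le e^{1+\|\mathbf y\|^2/2}.$$

The ratios in (1) are therefore at most $e^{R(\|\mathbf y\|+R+2)}$ throughout $\mathcal C$. This bound is integrable under $q$, and the ratios are continuous in $\boldsymbol\lambda$. By the uniform law of large numbers, the empirical gradient converges almost surely, uniformly on $\mathcal C$, to the continuous function $\nabla\ell$. Every limit point of empirical stationary points is then stationary for $\ell$. Compactness of $\mathcal C$ completes the proof. ∎

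### F. Proof of Proposition IV.1

The law of $y\bmod3$ is an affine function of

$$z=\mathbb Ee^{2\pi i\mathbf\Phi\mathbf x/3}=e^{-\frac32(\lambda_1+\lambda_2)}\,e^{i\frac{\sqrt3}2(\lambda_1-\lambda_2)}.$$

Let $\mathcal K(z)$ be the KL divergence of the true residue law, which has $z=1$, from this law. It is convex, and $\mathcal K(\bar z)=\mathcal K(z)$ because the noise is symmetric. It vanishes only at $z=1$, because the first Fourier coefficient of the residue law is a nonzero multiple of $z$. Also, $\mathcal K(0)\le\log3$. Convexity now gives $\mathcal K(z)\ge\mathcal K(0)$ for purely imaginary $z$, and $\mathcal K(z)<\mathcal K(0)$ for $0<z<1$.

For $j=1,\dots,m$, consider the disjoint slabs

$$\mathcal R_j=\big\{\boldsymbol\lambda\in\mathbb R_+^3:\ \big|\tfrac{\sqrt3}2(\lambda_1-\lambda_2)-2\pi j\big|\le\pi/2\big\}.$$

Data processing gives $\ell\le-\mathcal K(z)<0$ on $\mathcal R_j$. On the two faces where the defining inequality is tight, $\ell\le-\mathcal K(0)$.

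At $\boldsymbol\lambda=(4\pi j/\sqrt3,0,\Lambda)$, we have $0<z<1$. We claim that $\ell(\boldsymbol\lambda)\to-\mathcal K(z)$ as $\Lambda\to\infty$. Under both $\boldsymbol\lambda$ and $\boldsymbol\lambda^*$, the measurement is $3x_3+(x_1+b)$ with $x_3\sim\mathrm{Poisson}(\Lambda)$. Replace $x_1+b$ by its residue in $[0,3)$. The divergence then equals $\mathcal K(z)$.

The replacement changes each law by $o(1)$ in total variation, since this is true of any fixed integer shift of $\mathrm{Poisson}(\Lambda)$. The likelihood ratio $q/p$ is at most $e^{\lambda_1}$ both before and after. On pairs with such a ratio bound, KL divergence is uniformly continuous in total variation, as one sees by uniformly approximating $t\log t$ on $[0,e^{\lambda_1}]$ by Lipschitz functions. This proves the claim.

For large $\Lambda$, each slab thus contains a point with $\ell>-\mathcal K(0)$. The function $\ell$ is upper semicontinuous, and it tends to $-\infty$ at infinity because the mass of $p_{\boldsymbol\lambda}$ escapes. It therefore attains its maximum over $\mathcal R_j$ away from the two faces. This is a spurious local maximum in $\mathbb R_+^3$. ∎

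### G. Proof of Theorem IV.2

*The noise.* Describe $y=i_1+i_2\sqrt2$, with $i_1,i_2\in\mathbb Z$, by its level $n=i_1+i_2$, parity $\chi=(-1)^{i_2}$ and offset $\lfloor i_2/2\rfloor$. Write $P_\alpha$ for the $\mathrm{Poisson}(\alpha)$ mass function. Let $m=\lceil2\xi/\Lambda\rceil$, where the absolute constants $\xi>0$ and $\rho\in(0,1)$ are chosen below. Give the level and parity of the noise the law

$$\tfrac12P_\Lambda(n)\big(1+\rho\chi\mathbf1_{n=m}\big).$$

Give it an independent offset $t\in\mathbb Z$ with mass proportional to $e^{-\beta|t|}$.

Let $\mathcal K_0(\boldsymbol\lambda)$ be the KL divergence for observing only $(n,\chi)$. Given $(n,\chi)$, the measured offset is $t$ plus an independent integer in $[0,n]$. Its conditional mass functions under $\boldsymbol\lambda^*$ and $\boldsymbol\lambda$ therefore have ratio at most $e^{\beta n}$. By the chain rule,

$$0\le-\ell-\mathcal K_0\le2\beta\Lambda.\tag{9}$$

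*The reduced likelihood.* Put $u=\lambda_1+\lambda_2$ and $\vartheta=(\lambda_1-\lambda_2)/u$, so the truth is $(u,\vartheta)=(\Lambda,1)$. The measured level has law $P_{u+\Lambda}$. The conditional mean of $\chi$ is zero at levels below $m$. At level $m+j$, it is $\rho\,\omega_j(u)\vartheta^j$, where

$$\omega_j(u)=\binom{m+j}{j}\frac{u^j\Lambda^m}{(u+\Lambda)^{m+j}}\le1.$$

The divergence between random signs with means $x,x'\in[-\rho,\rho]$ lies between $(x-x')^2/2$ and $(x-x')^2/(2(1-\rho^2))$. Hence

$$A\Psi\le\mathcal K_0-\mathrm{KL}(P_{2\Lambda}\|P_{u+\Lambda})\le\frac{A\Psi}{1-\rho^2},\tag{10}$$

where $A=\frac12\rho^24^{-m}P_{2\Lambda}(m)$ and

$$\Psi(u,\vartheta)=\sum_{j\ge0}\frac{(\Lambda/2)^j}{j!}\binom{m+j}j\Big(1-\frac{\omega_j(u)}{\omega_j(\Lambda)}\vartheta^j\Big)^2.$$

As $\Lambda\to0$, the $j$th coefficient tends to $\xi^j/j!^2$ and is bounded by $(\xi+1)^j/j!$. For $|u-\Lambda|\le\Lambda^3$, we also have $\omega_j(u)/\omega_j(\Lambda)=e^{O(\Lambda^2(m+j))}$. By dominated convergence, uniformly over these $u$ and over $|\vartheta|\le1$,

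$$\Psi\to\Psi_\xi(\vartheta)=\mathcal E(\xi)-2\mathcal E(\xi\vartheta)+\mathcal E(\xi\vartheta^2),\qquad\mathcal E(x)=\sum_{j\ge0}\frac{x^j}{j!^2}.$$

*The trap.* For $x>0$, $\mathcal E(-x)$ is the Bessel function $J_0(2\sqrt x)$, which changes sign infinitely often. Choose $0<z_1<z_2<z_3$ with $\mathcal E(-z_2)>0$ and $\mathcal E(-z_1),\mathcal E(-z_3)<0$. Put $\vartheta_i=-z_i/\xi$. As $\xi\to\infty$,

$$\Psi_\xi(\vartheta_i)-\mathcal E(\xi)-1\to-2\mathcal E(-z_i).$$

We can therefore fix a large $\xi\ge2z_3$, and then a small $\rho$, such that

$$\frac{\Psi_\xi(\vartheta_2)}{1-\rho^2}<\min\{\Psi_\xi(\vartheta_1),\Psi_\xi(\vartheta_3)\}.$$

Consider the rectangle $|u-\Lambda|\le\Lambda^3$, $\vartheta_3\le\vartheta\le\vartheta_1$. For small $\Lambda$, the value of $\mathcal K_0$ at $(\Lambda,\vartheta_2)$ is strictly below its minimum on the boundary. On the sides $\vartheta\in\{\vartheta_1,\vartheta_3\}$, this follows from (10). On the other two sides, the Poisson divergence in (10) is of order $\Lambda^5$, whereas $A\le(2\Lambda)^m=o(\Lambda^5)$.

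By (9), the same strict inequality holds for $-\ell$ once $\beta$ is small. Thus $\ell$ has a local maximum inside the rectangle. At that point, $u\le2\Lambda$ and $\epsilon=\Lambda-u\vartheta\in[\Lambda,2\Lambda]$.

*The bounds.* The expectation of $\chi\mathbf1_{n=m+1}$ is $\rho P_\Lambda(m)ue^{-u}\vartheta$. It is negative at the local maximum, so comparison with the truth gives

$$2H\ge\|q-p\|_1\ge\rho P_\Lambda(m)\Lambda e^{-\Lambda}.$$

In particular, the maximum is spurious.

To bound $\kappa$, test $\sum_{i=1}^2t_i(\mu(\cdot-\phi_i)-\mu)$ against $\mathbf1_{n=0}$ and against $\chi\mathbf1_{n=m+1}$. The results are $-(t_1+t_2)e^{-\Lambda}$ and $(t_1-t_2)\rho P_\Lambda(m)$. Since $\|\mathbf t\|_1=\max\{|t_1+t_2|,|t_1-t_2|\}$, we obtain $\kappa\le1/(\rho P_\Lambda(m))$. Finally, $P_\Lambda(m)\ge e^{-\Lambda}(\Lambda/m)^m\ge\epsilon^{C_2/\epsilon}$, which proves both bounds. ∎

## References

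[1] P. K. Kota, D. LeJeune, R. A. Drezek, and R. G. Baraniuk, "Extreme compressed sensing of Poisson rates from multiple measurements," arXiv:2103.08711, 2021.

[2] Y. Vardi, "Network tomography: Estimating source-destination traffic intensities from link data," *J. Amer. Statist. Assoc.*, vol. 91, pp. 365–377, 1996.

[3] R. J. Vanderbei and J. Iannone, "An EM approach to OD matrix estimation," Princeton Univ., Tech. Rep. SOR-94-04, 1994.

[4] M. L. Hazelton, "Network tomography for integer-valued traffic," *Ann. Appl. Stat.*, vol. 9, pp. 474–506, 2015.

[5] H. Lev-Ari, Y. Ephraim, and B. L. Mark, "Traffic rate network tomography with higher-order cumulants," arXiv:2012.07224, 2020.

[6] B. Buchmann and R. Grübel, "Decompounding: An estimation problem for Poisson random sums," *Ann. Statist.*, vol. 31, pp. 1054–1074, 2003.

[7] J. Xu, D. Hsu, and A. Maleki, "Global analysis of expectation maximization for mixtures of two Gaussians," in *Proc. NeurIPS*, 2016.

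[8] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan, "Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences," in *Proc. NeurIPS*, 2016.

[9] S. Balakrishnan, M. J. Wainwright, and B. Yu, "Statistical guarantees for the EM algorithm: From population to sample-based analysis," *Ann. Statist.*, vol. 45, pp. 77–120, 2017.

[10] J. L. Rubio de Francia, "Factorization theory and $A_p$ weights," *Amer. J. Math.*, vol. 106, pp. 533–547, 1984.

[11] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, pp. 211–227, 1973.

[12] W. Jiang and C.-H. Zhang, "General maximum likelihood empirical Bayes estimation of normal means," *Ann. Statist.*, vol. 37, pp. 1647–1684, 2009.
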